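\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Secret Protection by Semilinear Cuts:\\ An Asymptotic Max-Flow Min-Cut Theorem for Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite automata, secret protection was posed for policies that depend on the state, and optimal policies were obtained from minimum cuts. For Petri nets, such policies are cuts in an infinite graph. We prove a max-flow min-cut theorem for this graph. Suppose that there are runs from one semilinear set of configurations to another, and that each of them uses a protectable transition. Then the maximum number of such runs that have at most $n$ tokens per place and share no protectable step is $\Theta(n^e)$ for an integer $e$. Moreover, a single semilinear set separates the two sets and is left only by protectable steps, $O(n^e)$ of them within the bound $n$. The exponent and the set are computable in Ackermannian time. This is a quantitative extension of Leroux's theorem on semilinear inductive invariants. It follows that a labeled Petri net with semilinear secrets and positive costs, if it can be protected at all, has a computable semilinear policy that is optimal up to a constant factor for all large $n$. The existence of a policy within a finite budget is Ackermann-complete.
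\end{abstract}

\section{Introduction}
The \emph{secret protection problem} (SPP) asks where to place security checks in a system so that nobody reaches a secret without passing enough of them, and so that the checks cost as little as possible. In the formulation of Matsui and Cai~\cite{MatsuiC19}, the system is a finite automaton and a policy lists, for each state, the events protected in that state. Ma and Cai~\cite{MaC22} computed a policy of minimum total cost by means of a minimum cut. If transitions with a common label must be protected together, the problem is NP-hard~\cite{MV2025}.

Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV} brought the problem to labeled Petri nets, whose tokens model concurrent sessions, and proved its decision version \textsc{ExpSpace}-complete. Their policies protect an event in all markings or in none, which leaves finitely many candidates. Such a policy cannot, for example, ask for a password only when the privileged sessions are about to outnumber the ordinary ones.

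In this paper, we study the original, state-dependent problem for Petri nets. A policy is then a cut in the reachability graph, and every cut may be infinite. We therefore measure a cut by its number of steps taken with at most $n$ tokens per place. For each $n$, the finite max-flow min-cut theorem gives an optimal cut of the truncated graph. It does not say how the optimum grows, nor whether one finitely described cut is good for all $n$. The max-flow min-cut theorems for infinite graphs~\cite{AB,ABGPS} do not address growth or computability either. Neither can be taken for granted: reachability sets need not be semilinear~\cite{HP}, and first-order properties of reachability graphs are undecidable~\cite{DDMM}.

Our main result, Theorem~\ref{thm:main}, answers both questions. Consider the runs between two semilinear sets. Assume that there is at least one, and that each contains a protectable step. Then there is an integer $e$ such that
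\begin{enumerate}
\item the maximum number of runs within the bound $n$ that share no protectable step is $\Theta(n^e)$, and
\item some semilinear set separates the sources from the targets and is left only by protectable steps, which lie in finitely many affine subspaces of dimension $e$.
\end{enumerate}
Both $e$ and the set are computable in Ackermannian time, and in primitive recursive time for a fixed number of places. When there is no run, the same construction gives a semilinear set that no step leaves. This case is Leroux's theorem on Presburger inductive invariants~\cite{Leroux10}, the closest earlier result that we know of.

We apply the theorem to secret protection with positive costs and semilinear sets of secret markings, under both the Parikh and the indicator semantics of~\cite{HMV}. Unless protection is impossible or unnecessary, the optimal cost grows as $\Theta(n^e)$, and one semilinear policy attains this order. The constants depend on the instance. If some valid policy has finite cost, we compute an exactly optimal one, and we show that the budget-constrained problem is Ackermann-complete.

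The proof builds on the decomposition of Mayr, Kosaraju, and Lambert~\cite{Mayr,Kosaraju,Lambert}, on its analysis by Leroux and Schmitz~\cite{LS19}, and on Leroux's induction on dimension~\cite{Leroux10}. Semilinear approximations are also extracted from this decomposition in~\cite{Hauschildt,GCL}. These works describe which configurations runs connect, whereas we need to know how far runs can be spread apart. We refine the decomposition so that every component with a protectable transition is entered and left by protectable transitions. The exponent of a sequence of components is then the least dimension available at a protectable connecting transition, or one less. A linear program tells which, and it yields a cut and a matching family of runs.

\section{Preliminaries}
We write $\N$, $\Z$, and $\Q$ for the nonnegative integers, the integers, and the rationals. Asymptotic statements refer to $n\to\infty$ with the instance fixed.

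\subsection{Petri nets and vector addition systems}
A \emph{labeled Petri net} $\mathcal N=(P,T,\mathcal F,\Sigma,\lambda)$ has places $P$, transitions $T$, arc weights $\mathcal F$, and a labeling $\lambda\colon T\to\Sigma$. We put $d=|P|$ and view markings as vectors of $\N^d$. A transition $t$ can fire in $M$ if $M\ge\mathcal F(\cdot,t)$, and the result is $M-\mathcal F(\cdot,t)+\mathcal F(t,\cdot)$.

A \emph{vector addition system with states} (VASS) of dimension $d$ is a finite directed multigraph. Its vertices are \emph{states}, and each edge $t$, called a \emph{transition}, has an \emph{effect} $\Delta(t)\in\Z^d$. The effect of a path is the sum of the effects of its transitions. A \emph{configuration} is a pair $(q,x)$ of a state and a vector of $\N^d$. If $t$ leads from $q$ to $q'$ and $x+\Delta(t)\ge0$, then the \emph{step} $(t,x)$ leads from $(q,x)$ to $(q',x+\Delta(t))$. We say that it is \emph{taken at} $x$. A VASS simulates a Petri net transition by two transitions, which subtract $\mathcal F(\cdot,t)$ and then add $\mathcal F(t,\cdot)$.

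In both models, a \emph{run} is a finite, possibly empty, sequence of consecutive steps from a given configuration. It is \emph{$n$-bounded} if all its vectors lie in $\{0,\dots,n\}^d$.

\subsection{Semilinear sets and cones}
A \emph{simple set} has the form $b+\N p_1+\dots+\N p_s$, where $b\in\N^d$ and the \emph{periods} $p_i\in\N^d$ are linearly independent. The finite unions of simple sets are the \emph{semilinear} sets. They are exactly the Presburger-definable sets, and the translations are primitive recursive~\cite{GS64,GS66}. A set of configurations is semilinear if it is so for each state.

For $e\in\N$, a subset of $\Q^d$ is \emph{$e$-small} if it is contained in finitely many affine subspaces of dimension less than $e$. Such a set has $O(n^{e-1})$ points in $\{0,\dots,n\}^d$, and only the empty set is $0$-small. A simple set is $e$-small if and only if it has fewer than $e$ periods. A set of configurations is $e$-small if the set of its vectors is.

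All \emph{cones} are rational and polyhedral~\cite{Schrijver}. The dimension of a cone is that of its span. A linear map sends the relative interior of a cone onto the relative interior of its image.

A set $S\subseteq\Z^d$ \emph{stays near} a cone $K$ if every linear form that is nonnegative on $K$ is bounded from below on $S$. We use three properties.
\begin{enumerate}
\item[(P1)] If $S$ stays near $K$ and $S'$ stays near $K'$, then $S+S'$ stays near $K+K'$.
\item[(P2)] A set that stays near $K$ and near $K'$ stays near $K\cap K'$.
\item[(P3)] A set that stays near a cone of dimension less than $e$ is $e$-small.
\end{enumerate}
The first is immediate. The second holds because, by Farkas' lemma, a form nonnegative on $K\cap K'$ is the sum of a form nonnegative on $K$ and one nonnegative on $K'$. For the third, every integer form that vanishes on the cone takes finitely many values on the set. In algorithms, staying near $K$ is witnessed by lower bounds for finitely many forms that define $K$. All three properties are then effective.

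\subsection{Complexity}
Let $F_0(s)=s+1$ and $F_{k+1}(s)=F_k^{s+1}(s)$, where the superscript denotes iteration. We call an algorithm \emph{tame} if there is a polynomial $q$ such that it runs in time $F_{q(d)}(s)$ on inputs of size $s$ and dimension $d$. A tame algorithm runs in Ackermannian time~\cite{Schmitz16}, and in primitive recursive time for fixed $d$. Tameness is preserved by composition, and by iteration when the number of rounds has a tame bound.

We need the following case of the length function theorem for ordinals~\cite[Thm.~3.3]{Schmitz14}. Let $v_0,v_1,\dots$ be a lexicographically strictly decreasing sequence in $\N^R$, and let the entries of $v_i$ be at most $F_k^i(s)$, where $s\ge R$. Then $F_k^i(s)\le F_{k+R}(s)$ for every index $i$ of the sequence.

\section{Secret Protection Problem}
An \emph{instance} consists of a labeled Petri net $\mathcal N$, an initial marking $M_0$, and the following data.
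\begin{itemize}
\item A set $\Sigma_p\subseteq\Sigma$ of \emph{protectable events}. Each $a\in\Sigma_p$ has a \emph{clearance} $\gamma(a)\in\N$ and a positive rational \emph{cost} $c(a)$.
\item A counting function $\chi_a$ for each $a\in\Sigma_p$. As in~\cite{HMV}, $\chi_a(w)$ is either the number of occurrences of $a$ in $w$ (\emph{Parikh}), or the minimum of this number and one (\emph{indicator}). The choice may depend on $a$.
\item A \emph{security requirement} $\ell\colon\N^d\to\N$ with finitely many values, given by its level sets, which are semilinear.
\end{itemize}
The secret places of~\cite{HMV} form the special case in which $\ell(M)$ is the largest requirement of a place marked in $M$.

A \emph{marking-dependent policy} is a set $\mathcal P\subseteq\N^d\times\Sigma_p$. Its cost, which may be infinite, is
\[
  C(\mathcal P)=\sum_{(M,a)\in\mathcal P}c(a)\,.
\]
The firing of $t$ in $M$ is \emph{protected} if $(M,\lambda(t))\in\mathcal P$. Consider a run from $M_0$ to $M$, and let $w$ be the string of labels of its protected firings. The run \emph{violates} $\mathcal P$ if
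\[
  \sum_{a\in\Sigma_p}\gamma(a)\cdot\chi_a(w)<\ell(M)\,.
\]
The policy is \emph{valid} if no run violates it, and \emph{$n$-valid} if no $n$-bounded run does. Let $\opt(n)$ be the least cost of an $n$-valid policy, and let $\mathcal P_{\le n}$ be the restriction of $\mathcal P$ to the markings in $\{0,\dots,n\}^d$. Every valid policy satisfies $C(\mathcal P_{\le n})\ge\opt(n)$.

\begin{definition}[Marking-dependent SPP (MD-SPP)]
Given an instance, decide whether a valid policy exists. If so, find the order of growth of $\opt(n)$ and a finite description of a valid policy $\mathcal P$ with $C(\mathcal P_{\le n})=O(\opt(n))$.
\end{definition}

That such a policy exists is part of what has to be proved.

\begin{definition}[Budget-constrained MD-SPP]
Given an instance and a budget $W\in\N$, the problem BC-MD-SPP is to decide whether some valid policy has cost at most $W$.
\end{definition}

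\section{Semilinear Minimum Cuts}
In this section, $\mathcal V$ is a VASS of dimension $d$ in which some transitions, and the steps that use them, are declared \emph{protectable}. Let $A$ and $B$ be sets of configurations. We write $\nu(n)$ for the maximum number of $n$-bounded runs from $A$ to $B$ no two of which share a protectable step.

A \emph{separator} is a set $X$ of configurations such that $A\subseteq X$, $X\cap B=\emptyset$, and every step from $X$ to its complement is protectable. Its \emph{boundary} is the set of vectors at which these steps are taken.

\begin{theorem}\label{thm:main}
If $A$ and $B$ are semilinear, then exactly one of the following holds.
\begin{enumerate}
\item Some run from $A$ to $B$ has no protectable step.
\item There is no run from $A$ to $B$, and there is a semilinear separator with empty boundary.
\item For some $e\in\{0,\dots,d\}$, we have $\nu(n)=\Theta(n^e)$, and there is a semilinear separator whose boundary lies in finitely many affine subspaces of dimension $e$.
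\end{enumerate}
A tame algorithm determines the case, and computes $e$ and the separator where they apply.
\end{theorem}

For example, take one state and one protectable transition of effect $(-1,1)$. Let $A$ be given by $x>2y$ and $B$ by $y>2x$. The first steps of the runs fill a two-dimensional region, and so do the last steps. Nevertheless $e=1$, because the separator $x\ge y$ is left only where $x-y\in\{0,1\}$.

We say that a set $H\subseteq\Q^d$ \emph{intercepts} a run if the run takes a protectable step at a vector of $H$. We first decompose the runs into finitely many chains. For each chain, we then find either a small intercepting set or many runs that are hard to intercept. Finally, we turn intercepting sets into separators.

\subsection{Decomposition}
A \emph{component} $(L,G,L')$ consists of the following.
\begin{itemize}
\item A finite strongly connected multigraph $G$ with an \emph{entry} vertex and an \emph{exit} vertex. Its vertices and edges are copies of states and transitions of $\mathcal V$, respecting sources and targets.
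\item A set $I$ of \emph{stored} coordinates and, for each vertex, a vector of $\N^I$. Along an edge, this vector changes by the effect of the edge on $I$.
\item Simple sets $L$ and $L'$, whose elements agree on $I$ with the vectors of the entry and of the exit, respectively.
\end{itemize}
The component is \emph{mixed} if $G$ has a protectable edge. Its \emph{cycle space} is the span of the effects of the cycles of $G$.

A \emph{chain} is a sequence
\[
  \xi=(L_0,G_0,L_0')\,t_1\,(L_1,G_1,L_1')\cdots t_k\,(L_k,G_k,L_k')\,.
\]
The \emph{bridge} $t_j$ is a transition from the exit state of $G_{j-1}$ to the entry state of $G_j$. If these states coincide, the bridge may also be empty, and then it is not protectable. The chain \emph{captures} a run if the run follows a path from entry to exit in each $G_j$, with the bridges in between, and enters $G_j$ with a vector of $L_j$ and leaves it with a vector of $L'_j$.

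If the graph of a component is not strongly connected, we \emph{split} it. That is, we replace it by each sequence of distinct strongly connected components and connecting edges that leads from the entry to the exit. The new simple sets only prescribe the stored coordinates. Splitting preserves the captured runs.

The \emph{characteristic system} of $\xi$ has one unknown for the multiplicity of each edge of each $G_j$, and one for the coefficient of each period of each $L_j$ and $L_j'$. The coefficients determine an entry vector and an exit vector for every component. The linear equations say that
\begin{itemize}
\item the multiplicities in $G_j$ satisfy the flow conservation laws of a path from the entry to the exit,
\item the exit vector of $G_j$ is its entry vector plus the total effect of these edges, and
\item the entry vector of $G_j$ is the exit vector of $G_{j-1}$ plus $\Delta(t_j)$.
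\end{itemize}
Every captured run gives a solution over $\N$. The \emph{homogeneous system} is obtained by dropping all constant terms. In its solutions, the multiplicities form circulations.

For a component $(L,G,L')$, let $J$ be the set of unstored coordinates on which $L$ is constant. An \emph{up-walk} is a closed walk at the entry that has positive effect on every coordinate of $J$, and keeps these coordinates nonnegative when started from their values in $L$. A \emph{down-walk} is an up-walk of the reversed component. Thus it is a closed walk at the exit and refers to $L'$. If $J=\emptyset$, the empty walk is an up-walk.

The next lemma is a variant of Rackoff's argument~\cite{Rackoff}, used for the same purpose in~\cite{LS19}.

\begin{lemma}\label{lem:pump}
Given a component, one can compute in primitive recursive time either an up-walk, or a number $\beta$ such that in every run through the component some coordinate of $J$ never exceeds $\beta$.
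\end{lemma}
\begin{proof}
Let $G$ have $s$ vertices, let $a\ge1$ bound the absolute values in the effects of its edges, and let $b$ bound the values of $L$ on $J$. Put $b'=b+1+as$, $r_0=0$, and $r_i=s(b'+ar_{i-1})^i+r_{i-1}$.

Consider runs in $G$ on a set of $i$ coordinates, ignoring the others. We claim that if each of these coordinates is at least $b'+ar_i$ at some moment of a run, then a run of length at most $r_i$ from the same configuration makes all of them at least $b'$ simultaneously. This is trivial for $i=0$. For $i>0$, stop at the first moment when some coordinate is at least $b'+ar_{i-1}$. Removing repetitions shortens this prefix to at most $s(b'+ar_{i-1})^i$ steps. Apply the induction hypothesis to the rest of the run and the other $i-1$ coordinates. During the resulting steps, of which there are at most $r_{i-1}$, the first coordinate stays at least $b'$. This proves the claim.

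Now search the runs on $J$ of length at most $r_{|J|}$ from the entry. If one makes all of $J$ at least $b'$, a shortest path back to the entry completes it to an up-walk. Otherwise take $\beta=b'+ar_{|J|}$.
\end{proof}

A chain is \emph{normal} if
\begin{enumerate}
\item[(N1)] its characteristic system has a solution over $\N$,
\item[(N2)] its homogeneous system has a solution in which all unknowns are positive,
\item[(N3)] each component has an up-walk and a down-walk, and
\item[(N4)] each mixed component is immediately preceded and followed by protectable bridges.
\end{enumerate}
The first three conditions are classical. The fourth is specific to cuts.

\begin{lemma}\label{lem:dec}
For semilinear $A$ and $B$, a tame algorithm computes finitely many normal chains that together capture exactly the runs from $A$ to $B$. In each of them, the first simple set, with its state, is contained in $A$, and the last one is contained in $B$.
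\end{lemma}
\begin{proof}
For each pair of simple sets in the descriptions of $A$ and $B$, take the graph of $\mathcal V$ with $I=\emptyset$ and split it. We refine these chains until they are normal.

The \emph{rank} of a component is the following tuple, ordered lexicographically: a bit that is one if it is mixed, the number of unstored coordinates, the dimension of the cycle space, a bit that is one if it violates (N4), and the total number of periods of $L$ and $L'$. There are $R=O(d^3)$ ranks. A chain that violates (N1) is discarded. In each of the other cases, we replace the chain by finitely many chains that together capture the same runs. Each is obtained by substituting a sequence of components of smaller rank for one component.

\textbf{(N2) fails.} Since solutions can be added, some unknown vanishes in all nonnegative homogeneous solutions. Call such unknowns \emph{bounded}. Every solution over $\N$ is a minimal solution plus a homogeneous one, and minimal solutions have entries of at most exponential value~\cite{Pottier}. Hence the bounded unknowns have a computable exponential bound.

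If the coefficient of a period is bounded, we fix it in all possible ways, which removes the period. Otherwise, let $G$ have a bounded edge, and let $G'$ be $G$ without its bounded edges. We replace $G$ by all sequences of copies of $G'$ joined by bounded edges, up to the computed length, and split the copies.

As observed in~\cite{LS19}, the cycle space of $G'$ is strictly smaller than that of $G$. Indeed, let $\psi$ be a circulation that is positive on all edges of $G$. If the spaces were equal, some rational circulation $\psi'$ on $G'$ would have the same effect as $\psi$. Add $\psi-\psi'$ to a large nonnegative homogeneous solution that is positive on all edges of $G'$. The result is a nonnegative homogeneous solution that is positive on a bounded edge, a contradiction.

\textbf{(N3) fails.} Suppose that Lemma~\ref{lem:pump} returns $\beta$; down-walks are symmetric. For each $i\in J$, we store the coordinate $i$ by taking the product of $G$ with $\{0,\dots,\beta\}$. We choose its exit value in all possible ways and restrict $L'$ to that value, which gives a finite union of simple sets. Then we split. The new components have fewer unstored coordinates.

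\textbf{(N4) fails.} Let $G^u$ be $G$ without its protectable edges. A path through $G$ has no protectable edge, exactly one, or a first and a different last occurrence of one. Accordingly, we replace $G$ by
\[
  G^u,\qquad G^u\,t\,G^u,\qquad\text{or}\qquad G^u\,t\,G\,t'\,G^u
\]
for all protectable edges $t$ and $t'$. These edges determine the new entries and exits, and the new simple sets only prescribe the stored coordinates. We split the copies of $G^u$. The resulting components are not mixed, and the remaining copy of $G$ satisfies (N4).

Existing bridges are never changed, so the ranks of the other components are unaffected. The vector of $\N^R$ that counts the components of each rank, highest rank first, therefore decreases lexicographically. One refinement takes primitive recursive time. By the length function theorem, the depth of the refinement tree and the sizes of its chains have a tame bound.
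\end{proof}

\subsection{Cuts}
Fix a normal chain $\xi$ with components $0,\dots,k$, and a number $e\in\N$. Let $\mathcal C$ be the cone of nonnegative rational solutions of the homogeneous system. For $g\in\mathcal C$, let $u_j(g)$ and $u_{j+1}(g)$ be the entry and exit vectors of component $j$. This notation is consistent because the effects of the bridges have been dropped. Let $V_j$ be the span of $u_j(\mathcal C)$, and let $Z_j$ be the cycle space of component $j$. Since $u_{j+1}(g)-u_j(g)\in Z_j$, we may put
\[
  W_j=V_j+Z_j=V_{j+1}+Z_j\,.
\]

Component $j$ is \emph{critical} if it is mixed and $\dim W_j=e$. Intuitively, such a component has only $O(n^e)$ steps within the bound $n$, so $\Omega(n^e)$ disjoint runs can afford only a constant number of protectable steps each, on average. Let $\mathcal C_e\subseteq\mathcal C$ be the cone of solutions in which all protectable edges of critical components have multiplicity zero, and put
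\[
  K_j=u_j(\mathcal C_e)\qquad(0\le j\le k+1)\,.
\]
The chain is \emph{$e$-wide} if $\dim K_j\ge e$ for every protectable bridge $t_j$. This can be tested by linear programming.

For a captured run, let $x_j$ be the vector with which it enters component $j$, and let $x_{k+1}$ be its final vector. The next lemma shows that a small cut makes runs behave as if critical components had only their unprotectable cycles.

\begin{lemma}\label{lem:track}
One can compute in primitive recursive time an $e$-small set $H$ such that, for every $j$, the vectors $x_j$ of the captured runs not intercepted by $H$ stay near $K_j$. The witnessing bounds are computed as well.
\end{lemma}
\begin{proof}
By (N2), the cone $\mathcal C$ spans the space of all solutions of the homogeneous equations. Hence the vectors $x_j$ of all captured runs lie in one translate of $V_j$. Let $O_j$ be the intersection of $V_j$ with the cones generated by the periods of $L'_{j-1}$ and of $L_j$, as far as these sets exist. By (P2), the vectors $x_j$ stay near $O_j$.

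Let $\Gamma_j$ be the cone generated by the effects of the simple cycles of $G_j$. If component $j$ is critical, we take only the cycles without protectable edges. The tuples $(u_0,\dots,u_{k+1})$ given by $\mathcal C_e$ are exactly those with $u_j\in O_j$ and $u_{j+1}-u_j\in\Gamma_j$. Therefore $K_j=K_j^+\cap K_j^-$, where
\begin{align*}
  K_0^+&=O_0, & K_{j+1}^+&=(K_j^++\Gamma_j)\cap O_{j+1},\\
  K_{k+1}^-&=O_{k+1}, & K_j^-&=(K_{j+1}^--\Gamma_j)\cap O_j\,.
\end{align*}
By (P2), it suffices to treat the two families separately. We treat $K_j^+$. The argument for $K_j^-$ is the same on reversed runs, with the resulting set shifted by the effects of the transitions.

Start with $H=\emptyset$; the vectors $x_0$ stay near $K_0^+$. Suppose that the vectors $x_j$ of the runs not intercepted so far stay near $K_j^+$. We enlarge $H$ so that the vectors $x_{j+1}$ of the remaining runs stay near $K_j^++\Gamma_j$, and hence near $K_{j+1}^+$.

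A path decomposes into a simple path and simple cycles. If component $j$ is not critical, the differences $x_{j+1}-x_j$ thus stay near $\Gamma_j$, and (P1) applies without any change to $H$.

Let component $j$ be critical. By the same decomposition, all vectors visited in it, and also the vectors $x_{j+1}$, lie in finitely many translates of $W_j$. The cone $K_j^++\Gamma_j$ is contained in $W_j$. Inside $W_j$, it is defined by finitely many inequalities $f\ge0$, where each $f$ is an integer form that does not vanish on $W_j$. By (P2), it suffices to bound each $f(x_{j+1})$ from below.

The form $f$ is nonnegative on $K_j^+$ and on $\Gamma_j$. Hence there is an integer $\beta\ge1$ such that $f(x_j)\ge-\beta$, and such that neither a single transition nor a path of unprotectable edges of $G_j$ decreases $f$ by more than $\beta$. Add to $H$ the integer points $x$ of the above translates with
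\[
  -4\beta\le f(x)<-2\beta\,.
\]
They lie in finitely many affine subspaces of dimension $e-1$. The first protectable step in the component, if there is one, is taken where $f\ge-2\beta$. From one protectable step to the next, $f$ decreases by at most $2\beta$, so these steps cannot skip the added band. A run that is not intercepted therefore takes all of them where $f\ge-2\beta$, and it satisfies $f(x_{j+1})\ge-5\beta$.
\end{proof}

\begin{corollary}\label{cor:cut}
If $\xi$ is not $e$-wide, then an $e$-small set intercepts all runs captured by $\xi$.
\end{corollary}
\begin{proof}
Let $t_j$ be a protectable bridge with $\dim K_j<e$. By (P3), the runs not intercepted by the set $H$ of Lemma~\ref{lem:track} take $t_j$ in an $e$-small set. Add this set to $H$.
\end{proof}

\subsection{Flows}
We now show that an $e$-wide chain carries many runs. First, we check that passing from $\mathcal C$ to $\mathcal C_e$ loses nothing outside the critical components.

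\begin{lemma}\label{lem:span}
Let $\xi$ be $e$-wide. Then $K_j$ spans $V_j$ for every $j$, and $V_j=V_{j+1}=W_j$ for every critical component $j$. In the relative interior of $\mathcal C_e$, all period coefficients and all edge multiplicities of noncritical components are positive.
\end{lemma}
\begin{proof}
If component $j$ is critical, then $t_j$ and $t_{j+1}$ are protectable by (N4). Hence $K_j$ and $K_{j+1}$ have dimension at least $e$. They lie in the $e$-dimensional space $W_j$, so both span $W_j=V_j=V_{j+1}$.

Let $a,\dots,b$ be a maximal interval of noncritical components. Take $g$ in the relative interior of $\mathcal C_e$, and any $h\in\mathcal C$. If $a>0$, then component $a-1$ is critical, and $u_a(g)$ is an interior point of $K_a$ in $V_a$. For small $\eta>0$, there is thus $g'\in\mathcal C_e$ with $u_a(g')=u_a(g+\eta h)$. Likewise, if $b<k$, there is $g''\in\mathcal C_e$ with $u_{b+1}(g'')=u_{b+1}(g+\eta h)$.

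Neighboring components interact only through their common vector. Hence we obtain a point of $\mathcal C_e$ by taking $g'$ before the interval, $g+\eta h$ on it, and $g''$ after it. Since $h$ is arbitrary, $K_j$ spans $V_j$ for $a\le j\le b+1$. Taking $h$ from (N2) shows that no edge multiplicity of the interval vanishes on all of $\mathcal C_e$.

Since periods are linearly independent, each period coefficient is a linear function of some $u_j$. It does not vanish on $V_j$ by (N2), and so it does not vanish on $K_j$. Finally, a nonnegative linear function that does not vanish on a cone is positive on its relative interior.
\end{proof}

\begin{lemma}\label{lem:flow}
If $\xi$ is $e$-wide, then it captures a run, and every set that intercepts all its $n$-bounded runs has $\Omega(n^e)$ points in $\{0,\dots,n\}^d$.
\end{lemma}
\begin{proof}
We construct one path with loops, and vary the numbers of times the loops are repeated.

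\textbf{Step 1: Up-walks and down-walks.} For every component, choose walks $\up_j$ and $\down_j$ as in (N3). In a critical component, $\Delta(\up_j)\in Z_j\subseteq V_j$. This vector vanishes wherever $L_j$ is constant, so $J=\emptyset$. We may thus take $\up_j$ to be empty, and similarly $\down_j$.

In a mixed noncritical component, (N4) gives $\dim V_j\ge e$ and $\dim V_{j+1}\ge e$, and hence $\dim W_j\ge e+1$. We arrange that
\begin{equation}\label{eq:up}
\begin{aligned}
  \dim\bigl(V_j+\Q\,\Delta(\up_j)\bigr)&\ge e+1,\\
  \dim\bigl(V_{j+1}+\Q\,\Delta(\down_j)\bigr)&\ge e+1\,.
\end{aligned}
\end{equation}
If the first inequality fails, then $\dim V_j=e$ and $\Delta(\up_j)\in V_j$. The effects of the closed walks at the entry span $Z_j$, so one such walk $\kappa$ has its effect outside $V_j$. For large $i$, the walk $\up_j^{\,i}\kappa$ is an up-walk that satisfies the inequality. The second inequality is symmetric.

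\textbf{Step 2: The path.} Let $h$ be a positive integer homogeneous solution. Let $h_0$ be a solution of the characteristic system in positive integers, which exists by (N1) and (N2). By Euler's theorem, $G_j$ has a closed walk $\theta_j$ at the entry with the multiplicities of $h$, and a path $\pi_j$ from entry to exit with the multiplicities of $h_0$. The walk $\theta_j$ visits every vertex.

Fix $g$ in the relative interior of $\mathcal C_e$. A simple cycle is \emph{available} if all its edges are positive in $g$. By Lemma~\ref{lem:span}, all simple cycles of noncritical components are available. In critical components, available cycles have no protectable edge.

For a number $m\ge2$ chosen below, the \emph{skeleton} traverses $G_j$ along $\theta_j^m\pi_j$ and takes the bridges in between. It corresponds to the solution $h_0+mh$. We attach \emph{loops} to it: $\up_j$ at the beginning of component $j$, $\down_j$ at its end, and every available cycle once in each of the $m$ copies of $\theta_j$, at a vertex of that cycle.

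A \emph{parameter} $z$ assigns a rational exponent to each loop and a rational coefficient to each period. It induces edge multiplicities, namely the sums of the loops weighted by their exponents. Let $E$ be the vector space of parameters that satisfy the homogeneous system.

For $z\in E$ with entries in $\N$, let $\rho(z)$ be the skeleton with each loop repeated as $z$ prescribes. We start it at the initial vector of the solution $h_0+mh+z$. Then $\rho(z)$ enters and leaves every component with vectors of $L_j$ and $L'_j$. It is therefore a captured run, provided that no coordinate becomes negative. At every position before or after a loop or a transition of the skeleton, its vector is an affine function of $z$. A position is \emph{inner} if it lies after the loop $\up_j$ and before the loop $\down_j$ of a component $j$.

\textbf{Step 3: Nonnegativity.} We define $p\in E$ with positive entries. It has the period coefficients of $g$, and it gives a small exponent $\eta>0$ to all loops $\up_j$ and $\down_j$. The rest of the circulation of $g$ in $G_j$ is nonnegative and has the same support as before. It is thus a combination of all available cycles with positive coefficients. We divide these coefficients equally among the $m$ copies of $\theta_j$.

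For small $\eta$, the vectors
\[
  u_j(g)+\eta\,\Delta(\up_j)\quad\text{and}\quad u_{j+1}(g)-\eta\,\Delta(\down_j)
\]
are positive on all unstored coordinates of component $j$. Indeed, $\Delta(\up_j)$ is positive on $J$, and $u_j(g)$ is positive on the other unstored coordinates by Lemma~\ref{lem:span}; the exit is symmetric. At an inner position, the linear part of the vector, evaluated at $p$, is within $O(1/m)$ of the segment between these two vectors. We fix $m$ so large that it is positive on all unstored coordinates. Then we scale $p$ to an integer vector.

Let $b_1,\dots,b_D$ be a basis of $E$ consisting of integer vectors. For a small fixed $\varepsilon>0$ and large $N\in\N$, consider
\begin{equation}\label{eq:grid}
  z=Np+\sum_{i=1}^D y_ib_i,\qquad y_i\in\{1,\dots,\lfloor\varepsilon N\rfloor\}\,.
\end{equation}
All entries of $z$ are positive integers. We check that $\rho(z)$ is a run.
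\begin{itemize}
\item Stored coordinates have the nonnegative values given by the vertices.
\item Unstored coordinates are $\Omega(N)$ at inner positions. If a coordinate is $\Omega(N)$ before and after the repetitions of a loop, then it is so throughout.
\item In the loop $\up_j$, the same argument covers the unstored coordinates outside $J$. Those in $J$ stay nonnegative by the definition of an up-walk. The loop $\down_j$ is symmetric.
\end{itemize}
Thus all $\rho(z)$ are captured runs, and they are $O(N)$-bounded.

\textbf{Step 4: Dimensions.} For a position, let $U$ be the image of $E$ under the linear part of its vector. Every point of $\mathcal C_e$ is induced by a parameter that uses, in each component, only the cycles attached to one copy of $\theta_j$, and we may choose that copy. By Lemma~\ref{lem:span}, we get $U\supseteq V_j$ at the bridge $t_j$ and at the beginning of component $j$.

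At an inner position up to the end of the first copy of $\theta_j$, we have
\[
  U\supseteq V_j+\Q\,\Delta(\up_j)\,.
\]
To obtain $V_j$, use only the cycles of the last copy. To obtain $\Delta(\up_j)$, give $\up_j$ the exponent one and cancel its edges by negative exponents in the last copy. This is possible because $\up_j$ is empty or all simple cycles of $G_j$ are available. At every later inner position, the same argument with the first copy gives
\[
  U\supseteq V_{j+1}+\Q\,\Delta(\down_j)\,.
\]

Consequently, $\dim U\ge e$ at every protectable transition of the skeleton, by wideness and (N4). A loop with a protectable transition belongs to a mixed noncritical component. If $\delta$ is its effect, then~\eqref{eq:up} gives $\dim(U+\Q\delta)\ge e+1$ at the position before it. The image of $U$ in $\Q^d/\Q\delta$ thus has dimension at least $e$.

\textbf{Step 5: Counting.} Put $Y=\lfloor\varepsilon N\rfloor$. An affine map of rank at least $e$ takes each value at most $Y^{D-e}$ times on $\{1,\dots,Y\}^D$, because $e$ suitable arguments are determined by the value and the other arguments.

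Fix a vector $x$ and a protectable transition of the skeleton or of a loop. If $\rho(z)$ takes it at $x$, then the vector at the corresponding position is determined, exactly in the first case and modulo $\Q\delta$ in the second. By Step~4, this happens for at most $Y^{D-e}$ of the $Y^D$ parameters in~\eqref{eq:grid}. The number of transitions of the skeleton and the loops does not depend on $N$. Hence $\Omega(N^e)$ vectors are needed to intercept all the runs $\rho(z)$. Taking $N$ proportional to $n$ completes the proof.
\end{proof}

Every normal chain is $0$-wide, and all choices in the proof can be made in primitive recursive time. Lemmata~\ref{lem:dec} and~\ref{lem:flow} thus include the known fact~\cite{LS19} that a tame algorithm decides reachability and finds a run if there is one.

\subsection{Separators}
A pair $(X,Y)$ of sets of configurations is \emph{$e$-thin} if some $e$-small set intercepts all runs from $X$ to $Y$. In that case $X$ and $Y$ are disjoint, since an empty run cannot be intercepted. By Lemma~\ref{lem:flow}, no $e$-wide normal chain leads from a subset of $X$ to a subset of $Y$.

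To extend a thin pair to a partition, we need to concatenate wide chains. For a chain $\xi$, we write $V_{\mathrm{in}}(\xi)$ and $K_{\mathrm{in}}(\xi)$ for $V_0$ and $K_0$, and $V_{\mathrm{out}}(\xi)$ and $K_{\mathrm{out}}(\xi)$ for $V_{k+1}$ and $K_{k+1}$.

\begin{lemma}\label{lem:concat}
Let $\xi$ and $\xi'$ be $e$-wide normal chains such that $\xi$ ends in the state where $\xi'$ begins. Suppose that
\begin{enumerate}
\item some vector is both the final vector of a solution over $\Z$ of the characteristic system of $\xi$ and the initial vector of such a solution for $\xi'$, and
\item $V_{\mathrm{out}}(\xi)=V_{\mathrm{in}}(\xi')$, and $K_{\mathrm{out}}(\xi)\cap K_{\mathrm{in}}(\xi')$ spans this space.
\end{enumerate}
Then the chain $\xi\xi'$, joined by an empty bridge, is normal and $e$-wide.
\end{lemma}
\begin{proof}
Conditions (N3) and (N4) are inherited. The homogeneous solutions for $\xi\xi'$ are the pairs of homogeneous solutions for $\xi$ and $\xi'$ that agree at the junction.

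Let $V$ be the common space, and let $w$ be an interior point of $K_{\mathrm{out}}(\xi)\cap K_{\mathrm{in}}(\xi')$ in $V$. Then $w$ is also interior to the projections of $\mathcal C(\xi)$ and $\mathcal C(\xi')$ to the junction. Hence it is the image of relative interior points $g$ and $g'$ of these cones. By (N2) for $\xi$ and $\xi'$, both points are positive, which gives (N2) for $\xi\xi'$. Adding a large integer multiple of $(g,g')$ to the solution from the first assumption gives (N1).

Every point of $\mathcal C(\xi)$ close to $g$ extends to a point of $\mathcal C(\xi\xi')$, and these points span the same space as $\mathcal C(\xi)$. The same holds for $\xi'$. Thus the spaces $V_j$, and hence the critical components, are the same as in the separate chains. The same argument, with relative interior points of $\mathcal C_e(\xi)$ and $\mathcal C_e(\xi')$ that project to $w$, shows that the dimensions of the cones $K_j$ are unchanged.
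\end{proof}

The induction in the next proof follows that of Leroux~\cite{Leroux10}, with thinness in place of unreachability.

\begin{lemma}\label{lem:sep}
Let $(A,B)$ be an $e$-thin pair of semilinear sets, where $e\le d+1$. A tame algorithm computes a semilinear separator with $e$-small boundary.
\end{lemma}
\begin{proof}
We maintain an $e$-thin pair $(X,Y)$ of semilinear sets with $A\subseteq X$ and $B\subseteq Y$. Let $D$ be the set of configurations outside $X\cup Y$. Initially $(X,Y)=(A,B)$, and $D$ is $(d+1)$-small. We show that if $D$ is $(m+1)$-small, then the pair can be enlarged so that $D$ becomes $m$-small.

Apply Lemma~\ref{lem:dec} to the runs from $X$ to $D$. For every resulting $e$-wide chain $\xi$, let $S_\xi$ consist of the configurations $(q,x)$ such that
\begin{itemize}
\item $q$ is the last state of $\xi$,
\item $x$ is the final vector of a solution over $\Z$ of the characteristic system, and
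\item $x$ satisfies the bounds that Lemma~\ref{lem:track} gives for the final vectors.
\end{itemize}
This set is Presburger-definable, and its vectors stay near $K_{\mathrm{out}}(\xi)$. Let $S$ be the union of the sets $S_\xi$.

The pair $(X,D\setminus S)$ is $e$-thin. Indeed, Corollary~\ref{cor:cut} handles the chains that are not $e$-wide, and a run of an $e$-wide chain that ends outside $S$ is intercepted by the set of Lemma~\ref{lem:track}. Hence $(X,Y')$ is $e$-thin for $Y'=Y\cup(D\setminus S)$.

Next, decompose the runs from $D$ to $Y'$. For every $e$-wide chain $\xi'$, define $S'_{\xi'}$ in the same way from its first state and initial vectors, and let $S'$ be the union of these sets. Then $(D\setminus S',Y')$ is $e$-thin, and so is $(X',Y')$ for $X'=X\cup(D\setminus S')$.

The configurations outside $X'\cup Y'$ lie in $S\cap S'$. Suppose that some $S_\xi\cap S'_{\xi'}$ is not $m$-small. In particular, it is nonempty, so the states match and the first assumption of Lemma~\ref{lem:concat} holds. By (P2) and (P3), the cone $K_{\mathrm{out}}(\xi)\cap K_{\mathrm{in}}(\xi')$ has dimension at least $m$. On the other hand, simple subsets of $D$ have at most $m$ periods, so $V_{\mathrm{out}}(\xi)$ and $V_{\mathrm{in}}(\xi')$ have dimension at most $m$. This gives the second assumption. Thus $\xi\xi'$ is an $e$-wide normal chain from $X$ to $Y'$, which contradicts thinness. Hence $S\cap S'$ is $m$-small.

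After $d+1$ rounds, each of them tame, $Y$ is the complement of $X$. An $e$-small set intercepts all runs from $X$ to $Y$, including those of length one. Therefore every step leaving $X$ is protectable and is taken in that set.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
The three cases exclude each other. Apply Lemma~\ref{lem:dec}. If no chain is returned, there is no run. The pair $(A,B)$ is then $0$-thin, and Lemma~\ref{lem:sep} gives case~2. If some chain has no protectable bridge, then it has no mixed component by (N4). It captures a run by Lemma~\ref{lem:flow}, and we are in case~1.

Otherwise, every chain is $0$-wide and none is $(d+1)$-wide. Let $e\le d$ be the largest number for which some chain is $e$-wide. By Corollary~\ref{cor:cut}, the pair $(A,B)$ is $(e+1)$-thin, so Lemma~\ref{lem:sep} gives the required separator. Every run from $A$ to $B$ leaves it, and hence $\nu(n)=O(n^e)$.

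For the lower bound, consider the finite graph of configurations with vectors in $\{0,\dots,n\}^d$. Give capacity one to the protectable steps and infinite capacity to the others. By the integral max-flow min-cut theorem, some $\nu(n)$ protectable steps meet all $n$-bounded runs from $A$ to $B$. The vectors at which they are taken intercept these runs, and Lemma~\ref{lem:flow} gives $\nu(n)=\Omega(n^e)$.
\end{proof}

\section{Marking-Dependent SPP}
We now apply Theorem~\ref{thm:main} to secret protection. To reduce several required checks to a single cut, we let the intruder choose which checks to accept.

\begin{theorem}\label{thm:spp}
For every instance of MD-SPP, exactly one of the following holds.
\begin{enumerate}
\item No policy is valid.
\item The empty policy is valid.
\item For some $e\in\{0,\dots,d\}$, we have $\opt(n)=\Theta(n^e)$, and there is a valid semilinear policy $\mathcal P$ with $C(\mathcal P_{\le n})=\Theta(n^e)$.
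\end{enumerate}
The case, the exponent, and the policy are computable in Ackermannian time, and in primitive recursive time for a fixed number of places.
\end{theorem}
\begin{proof}
An \emph{attack} is a run from $M_0$ to a marking $M$ in which every firing with a protectable label is declared either \emph{accepted} or \emph{exposed}, in such a way that the accepted firings yield clearance less than $\ell(M)$. Clearance is monotone in the set of counted firings. Hence a run violates a policy if and only if it underlies an attack none of whose exposed firings is protected.

Let $\ell_{\max}\ge1$ bound the values of $\ell$. We construct a VASS of dimension $d$ that simulates $\mathcal N$. Its main states are the vectors $v\in\{0,\dots,\ell_{\max}\}^{\Sigma_p}$, which count the accepted firings of each event up to $\ell_{\max}$. These truncated counts determine whether the clearance is below any given value of $\ell$. A transition of $\mathcal N$ with a protectable label has an accepted copy, which updates $v$, and an exposed copy, which does not. Each copy is simulated by two transitions. The only protectable transitions of the VASS are the first transitions of exposed copies.

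Let $A=\{(0,M_0)\}$, and let $B$ be the semilinear set of pairs $(v,M)$ such that the clearance given by $v$ is less than $\ell(M)$. The runs from $A$ to $B$ correspond to the attacks, and this correspondence preserves $n$-boundedness. A protectable step taken at $M$ represents an exposed firing in $M$, and hence a pair $(M,a)$.

Apply Theorem~\ref{thm:main}. In its first case, some attack has no exposed firing, so no policy is valid. In its second case, there is no attack. In its third case, let $\mathcal P$ consist of the pairs represented by the steps that leave the separator. This policy is semilinear and valid, and $C(\mathcal P_{\le n})=O(n^e)$.

Conversely, take $\nu(n)$ many $n$-bounded runs from $A$ to $B$ that share no protectable step. An $n$-valid policy contains a pair represented by a step of each of them. The number of steps representing one pair is at most the number of transitions of the VASS. Since costs are positive, $\opt(n)=\Omega(\nu(n))=\Omega(n^e)$.
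\end{proof}

The separator also certifies the policy. That it contains $A$, avoids $B$, and is left only by steps representing pairs of $\mathcal P$ is a sentence of Presburger arithmetic.

A valid policy of finite cost exists precisely in case~2 and in case~3 with $e=0$. We can then remove the constant factor.

\begin{theorem}\label{thm:budget}
BC-MD-SPP is Ackermann-complete under primitive recursive reductions. If some valid policy has finite cost, then a valid policy of minimum cost is computable in Ackermannian time.
\end{theorem}
\begin{proof}
We first give a tame algorithm that decides whether a finite policy $\mathcal P$ is valid, and finds a violating run if it is not. Let $b$ bound the entries of $M_0$ and of the markings in $\mathcal P$. Call a marking \emph{low} if no entry exceeds $b$. Cutting a run at its low markings gives pieces in which only the first firing can be protected.

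A VASS can check that a marking is not low by subtracting $b+1$ from some coordinate and adding it back. Hence the following is a reachability question in dimension $d$: is there a piece with a given first firing that ends in a given low marking, or in a given level set of $\ell$? We answer all these questions, with witnesses. It remains to search the finite graph whose vertices are the low markings, paired with the counts of protected events truncated at $\ell_{\max}$.

To solve BC-MD-SPP, we build a tree of finite policies with root $\emptyset$. Valid policies are leaves. For an invalid $\mathcal P$, we compute a violating run. Every valid superset of $\mathcal P$ protects a firing of this run that $\mathcal P$ does not protect. The children of $\mathcal P$ add the pair of one such firing, provided that the cost stays at most $W$. By induction along the tree, every valid policy of cost at most $W$ contains a valid leaf. The depth is at most $W/\min_a c(a)$, so the algorithm is tame.

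If some valid policy has finite cost, Theorem~\ref{thm:spp} computes one. With its cost, rounded up, as the budget, the cheapest valid leaf is optimal.

For hardness, let $\ell$ be one on a single marking $M$ and zero elsewhere, and let $W=0$. The answer is positive if and only if $M$ is unreachable. Petri net reachability is Ackermann-hard~\cite{CO,Leroux21}, and the class is closed under complement.
\end{proof}

\section{Discussion and Conclusion}
Theorem~\ref{thm:main} is not tied to security. For instance, it gives an effective, asymptotic form of Menger's theorem for reachability graphs.

\begin{corollary}
Let $A$ and $B$ be semilinear sets of markings of a Petri net such that some run leads from $A$ to $B$. The maximum number of $n$-bounded runs from $A$ to $B$ that pairwise share no marking is $\Theta(n^e)$ for an integer $e$. Moreover, a semilinear set of markings with $O(n^e)$ elements in $\{0,\dots,n\}^d$ meets all runs from $A$ to $B$. Both $e$ and the set are computable in Ackermannian time.
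\end{corollary}
\begin{proof}
Use a VASS with main states $q$ and $q'$ and a single protectable transition, of effect zero, from $q$ to $q'$. The transitions of the net lead from $q'$ back to $q$. Apply Theorem~\ref{thm:main} to $\{q\}\times A$ and $\{q'\}\times B$, and take the boundary of the separator.
\end{proof}

Semilinear cuts cannot always be exactly optimal. Take a VASS with a nonsemilinear reachability set~\cite{HP}, make its transitions unprotectable, and add a protectable transition of effect zero from every state to a new target state. The least cut consists of the new steps at the reachable configurations, and it is not semilinear. The integer exponent also depends on the model. A machine with zero tests can generate exactly the powers of two before its only protectable step, which gives $\nu(n)=\Theta(\log n)$.

Two questions remain open. We do not know whether $\opt(n)/n^e$ always converges, or whether its limit points can be approximated. Moreover, the hardness proof of Theorem~\ref{thm:budget} uses a secret marking. For the secret places of~\cite{HMV}, our upper bounds apply, but we do not know whether the exponent can be computed in exponential space.

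\end{document}
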